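\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\lra}{\longrightarrow}
\newcommand{\HH}{{\cal H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Next}{\mathit{Next}}

\begin{document}
\title{How can we separate Polarized resolution modulo from Ordered
resolution with an arbitrary order?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that Ordered resolution with selection, with deletion of
tautologies and subsumed clauses, loops on Simple type theory for every
stable order and every selection function, whereas Polarized resolution
modulo stops at once. Burel and Dowek obtained this separation for
orders whose stability and totality are provable in type theory. Our
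separation survives every translation whose output entails the theorems
of the theory and has finitely many clauses over each finite set of
symbols. We also show that it extends neither to all provably complete
translations nor, when translations are allowed, to the general
redundancy criterion.
\end{abstract}

\section{Introduction}

On a satisfiable set of clauses, a restriction of resolution may run out
of inferences, in which case it {\em fails in finite time}, or it may
generate clauses forever, in which case it {\em loops}. For instance,
from $P(a)$ and $\neg P(x) \vee P(f(x))$, unrestricted resolution
generates $P(f(a))$, $P(f(f(a)))$, and so on. If the second clause may
be resolved only on $P(f(x))$, nothing is generated. An input on which
one method fails in finite time and another one loops shows that the two
methods are different.

In {\em Ordered resolution with selection} \cite{BG}, the permitted
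inferences depend on two parameters, an order on atoms and a selection
function. In {\em Polarized resolution modulo} \cite{polar}, some input
clauses are declared {\em one-way}. Each of these can be resolved on a
single designated literal, and never with another one-way clause. Thus
this method fails immediately when all its input clauses are one-way.
This is the case for a clausal presentation $\HH$ of Simple type theory,
for which the method is nevertheless complete \cite{polar,clausal}.

Burel and Dowek \cite{BD} deduced from G\"odel's second incompleteness
theorem that Ordered resolution with selection loops on $\HH$, {\em
provided that $\HH$ proves the stability and the totality of the order}.
Under the same hypothesis, it does not fail on the image of $\HH$ by a
translation whose completeness is provable in $\HH$. Burel later showed
that every finite consistent theory has a presentation by rewrite rules
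that admits cuts \cite{Burel11}, used saturation to obtain such
presentations \cite{Burel14}, and related selection to focusing
\cite{Burel18}. As far as we know, the hypothesis on the order has not
been removed. It is not a formality: with a suitable decidable order, a
finite saturated set can express the consistency of $\HH$
(Proposition~\ref{translations}).

In this paper we remove this hypothesis. The order need only be stable
by substitution, and it may be partial, undecidable and not
well-founded. The selection function is arbitrary, and tautologies and
subsumed clauses may be deleted. We prove that a consistent saturated
set that entails the theorems of Simple type theory, in any extension of
the language, has infinitely many clauses over some finite set of
symbols (Theorem~\ref{main}). Hence no order makes the method stop on
$\HH$, even after finitely many lemmas, definitions or new axioms have
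been added. We also construct a {\em finite} satisfiable set of clauses
with the same property, on which Polarized resolution modulo is complete
with ordinary unification (Corollary~\ref{finite}).

We keep from \cite{BD} the use of finite failure and of a diagonal
argument, but we diagonalize over sets of tiles. A finite saturated set
uses only finitely many schematic comparisons between atoms, an idea
found in Chevalier and Kourjieh \cite{CK}. Whether such comparisons
generate a cycle is undecidable in general. We show that it becomes
decidable on the atoms needed to describe a tiling of the plane. A
saturated set then yields a checkable certificate that a set of tiles
has a tiling, and Berger's theorem \cite{Berger} provides a set of tiles
that has a tiling but no certificate.

Our translations are required to preserve theorems, but nothing about
them has to be provable. They form a different class from those of
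\cite{BD}. Section~\ref{limits} shows that some such change is
necessary, and that the restriction on deletions cannot simply be
dropped.

\section{Ordered resolution with selection}\label{ors}

We work in many-sorted first-order logic, with countable languages and
without built-in equality. Clauses are finite multisets of literals. A
clause $C$ {\em subsumes} $D$ if some instance of $C$ is a submultiset
of $D$. A {\em tautology} is a clause containing an atom and its
negation. A {\em selection function} marks some occurrences of negative
literals in each clause. A relation $\prec$ on atoms is {\em stable} if
$A \prec B$ implies $A\sigma \prec B\sigma$ for every substitution
$\sigma$. By an {\em order} we mean a stable, irreflexive and transitive
relation on atoms.

The inference rule of \cite{BG} makes sense for any stable relation
$\prec$. It is
$$\frac{C_1 \vee A_{1,1} \vee \dots \vee A_{1,k_1} \quad \cdots \quad
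C_n \vee A_{n,1} \vee \dots \vee A_{n,k_n} \qquad
D \vee \neg A_1 \vee \dots \vee \neg A_n}
{(C_1 \vee \dots \vee C_n \vee D)\sigma}$$
where the premises are renamed apart, $n$ and the $k_i$ are positive,
$\sigma$ is a most general unifier of the equations $A_{i,j} = A_i$, and
\begin{itemize}
\item[(a)] nothing is selected in the first $n$ premises, called the
{\em side} premises;
\item[(b)] no atom $B$ of $C_i$ satisfies $A_i\sigma = B\sigma$ or
$A_i\sigma \prec B\sigma$;
\item[(c)] either $\neg A_1, \dots, \neg A_n$ are the selected literals
of the last premise, called the {\em main} premise, or nothing is
selected in it, $n = 1$, and no atom $B$ of $D$ satisfies
$A_1\sigma \prec B\sigma$.
\end{itemize}
In the {\em binary variant}, $n = k_1 = 1$, the literal $\neg A_1$ may
be any one of the selected literals, and there is a factoring rule. From
$C \vee A \vee A'$, with nothing selected, factoring derives
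$(C \vee A)\sigma$, where $\sigma$ is a most general unifier of $A$ and
$A'$, provided that no atom $B$ of $C$ satisfies
$A\sigma \prec B\sigma$. All our results hold for both variants.

\begin{definition}
A set $S$ of clauses is {\em saturated}, for a stable relation and a
selection function, if the conclusion of every inference from $S$ is a
tautology or is subsumed by a clause of $S$. It is {\em locally finite}
if, for each finite set of symbols, it contains only finitely many
clauses, up to renaming, written with these symbols.
\end{definition}

A run of the method adds conclusions of inferences, and may delete
tautologies and clauses subsumed by other clauses. It may therefore also
replace a clause by a consequence that subsumes it, as condensation and
subsumption resolution do. We use only the following property of runs.
{\em If a run on a locally finite input fails in finite time, then the
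remaining clauses form a locally finite saturated set that entails the
input and does not contain the empty clause.}

To obtain complete instances of Polarized resolution modulo, we use the
Set-of-support method, following Burel \cite{Burel11}. Let $T$ be a
satisfiable set of clauses such that no two atoms of a clause are
unifiable. For each literal of each clause of $T$, take a renamed copy
of the clause as a one-way clause, and designate this literal. The
clauses of $T$ have no proper factors, so the permitted inferences are
those of the Set-of-support method with theory $T$, which is complete
\cite{Wos}. We call this instance {\em Polarized resolution modulo $T$}.

If translations are not allowed, a small example separates the two
methods.

\begin{example}\label{three}
Let $T$ consist of the clauses
$$P(x,f(x)) \qquad \neg P(x,y) \vee P(x,f(y)) \qquad \neg P(x,x)$$
They are true of the relation $<$ on $\NN$, so Polarized resolution
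modulo $T$ is complete. It fails immediately on $T$. We show that
Ordered resolution with selection loops on $T$ for every order and every
selection function.

The derivable clauses are $U_a = P(x,f^a(x))$, $V_b = \neg P(f^b(x),x)$
and $W_c = \neg P(x,y) \vee P(x,f^c(y))$, for $a,c \geq 1$ and
$b \geq 0$. None is a tautology and none subsumes another. Suppose that
a run stops, and let $a$, $b$, $c$ be the largest indices present. The
inferences producing $U_{a+c}$ and $V_{b+c}$ must be forbidden. Hence
nothing is selected in $W_c$, and
$$P(x,f^a(x)) \prec P(x,f^{a+c}(x)), \qquad
P(f^{b+c}(y),f^c(y)) \prec P(f^{b+c}(y),y).$$
The inference producing $W_{2c}$ must be forbidden too, so
$P(x,f^c(y))$ is smaller than $P(x,y)$ or than $P(x,f^{2c}(y))$. In the
first case, substituting $f^a(x)$ for $y$ contradicts the first
comparison above. In the second, substituting $f^{b+2c}(y)$ for $x$
contradicts the second comparison, instantiated with $f^c(y)$ for $y$.
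\end{example}

However, this separation disappears after a change of vocabulary.

\begin{example}\label{xor}
In Example~\ref{three}, replace $P(u,v)$ by the exclusive or of $Q(u,v)$
and $Q'(u,v)$, and take the clausal form, which has eight clauses.
Select nothing, and use the least stable transitive relation such that
$$\begin{array}{c@{\qquad}c}
Q(x,y) \prec Q(x,f(y)) & Q'(x,f(y)) \prec Q'(x,y)\\
Q(x,x) \prec Q'(x,x) & Q'(x,f(x)) \prec Q(x,f(x))
\end{array}$$
This is an order, although not a well-founded one. Indeed, a cycle would
have to use both comparisons of the second line, but the only atoms
above $Q'(u,u)$ are of the form $Q'(u,v)$ with $v$ a subterm of $u$.

In each clause, a maximal literal on $Q(u,v)$ is accompanied by a
literal on $Q'(u,v)$ of the same sign, and a maximal literal on
$Q'(u,v)$ by a literal on $Q(u,v)$ of the opposite sign. So every
resolvent is a tautology. This remains true if we add the four clauses
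defining $P$ and put the $P$-atoms above all others. We obtain a
saturated set of twelve clauses that entails $T$.
\end{example}

\section{Comparing the two methods for an arbitrary order}

We now look for a theory on which no such change of vocabulary succeeds.

\subsection{Saturation and cycles}

A {\em cycle} of a relation $\prec$ in a set $X$ is a sequence
$A_0 \prec A_1 \prec \dots \prec A_m = A_0$ of elements of $X$, with
$m \geq 1$. The first lemma is the model construction of Bachmair and
Ganzinger \cite{BG}, carried out on a finite set of atoms, as in the
locality results of Basin and Ganzinger \cite{Basin}. The atoms may
contain variables, and they are treated as propositional letters.

\begin{lemma}\label{model}
Let $S$ be saturated for a stable relation $\prec$ and a selection
function, and suppose that $S$ does not contain the empty clause. Let
$X$ be a finite set of atoms in which $\prec$ has no cycle. Then some
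valuation of $X$ satisfies all the instances of clauses of $S$ whose
atoms belong to $X$.
\end{lemma}
\begin{proof}
Call these instances {\em $X$-instances}. Each is given together with
the clause and the substitution that produce it, and inherits the
selected literals of this clause. Choose a strict total order $<$ on $X$
that contains the restriction of $\prec$. Compare literals by their
atoms, with $A < \neg A$, and compare clauses by the multiset extension,
which is well-founded.

Define a valuation by induction along $<$. An atom $B$ is true if and
only if it has a {\em support}, that is, an $X$-instance
$C' \vee B \vee \dots \vee B$ in which nothing is selected, the atoms of
$C'$ are smaller than $B$, and $C'$ is false. In the binary variant, a
support must contain exactly one copy of $B$.

Suppose that some $X$-instance is false, and let $E$ be a least one. It
is not empty. We find an inference from $S$ whose conclusion $F$ has an
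instance $F\rho$ that is false, is smaller than $E$, and has its atoms
in $X$.

Assume first that $E$ has selected literals, or that its greatest
literal is negative. Let $\neg B_1, \dots, \neg B_n$ be its selected
literals (one of them, in the binary variant) or, if it has none, its
greatest literal. Each $B_i$ is true, so it has a support
$C'_i \vee B_i \vee \dots \vee B_i$. Rename apart the clauses of $S$
that produce these supports and $E$. The union of the corresponding
substitutions solves the equations of the resolution rule, so it has the
form $\sigma\rho$ with $\sigma$ a most general unifier. Condition (a)
holds. By stability, a violation of (b) would give an atom of $C'_i$
that is not smaller than $B_i$. A violation of (c) would give an atom of
$E$ greater than that of its greatest literal. So the inference is
permitted. The clause $F\rho$ is $E$ with each $\neg B_i$ replaced by
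$C'_i$, and it has the required properties.

Otherwise, nothing is selected in $E$ and its greatest literal is an
atom $B$. Then $E = C' \vee B \vee \dots \vee B$, where $C'$ is false
and its atoms are smaller than $B$. As $B$ is false, $E$ is not a
support. So we are in the binary variant and $B$ occurs at least twice.
Factoring is permitted, again by stability, and $F\rho$ is $E$ with one
copy of $B$ removed.

In both cases $F$ is not a tautology, since $F\rho$ is false. It is
therefore subsumed by a clause of $S$. This gives an $X$-instance
included in $F\rho$, hence false and smaller than $E$, a contradiction.
\qed
\end{proof}

\subsection{Cycles in a grid of atoms}

Fix two variables $x$ and $y$ of the same sort. A {\em step} is a term
$s$ of this sort, different from $x$, whose set of variables is $\{x\}$.
Write $s(u)$ for the result of substituting $u$ for $x$ in $s$, and
$s^i(u)$ for the iterates. For an expression $e$ and $i,j \in \NN$, let
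$e[i,j]$ be the result of substituting $s^i(x)$ for $x$ and $s^j(y)$ for
$y$. Thus $e[i,j][i',j'] = e[i+i',j+j']$. The {\em grid} of a finite set
$\Lambda$ of atoms is
$$\{A[i,j] \mid A \in \Lambda,\ i,j \in \NN\}.$$
For a finite set $R$ of pairs of atoms, let $\prec_R$ be the set of
pairs $(A\sigma,B\sigma)$ with $(A,B) \in R$. This relation is stable.

The next lemma reduces the search for a cycle in a grid to a variant of
the zero-cycle problem for periodic graphs \cite{KMW,IS}.

\begin{lemma}\label{grid}
Given $s$, $\Lambda$ and $R$, one can decide whether $\prec_R$ has a
cycle in the grid of $\Lambda$.
\end{lemma}
\begin{proof}
We begin with equalities between terms, treating the variables other
than $x$ and $y$ as constants. First, $u[i,j] = v[i,j]$ implies $u = v$.
Indeed, if $u$ is $x$ then $v$ contains $x$, and $v$ is $x$ since
otherwise $s^i(x)$ would be a proper subterm of itself. The cases where
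$u$ is $y$, or $v$ is $x$ or $y$, are similar. In the remaining case $u$
and $v$ have the same head symbol, and we conclude by induction.

Second, from $u$ and $v$ we can compute a condition equivalent to
$u[i,j] = v[i',j']$ that is either false or a possibly empty conjunction
of equations
\begin{equation}\label{shift}
i' - i = k \qquad\mbox{or}\qquad j' - j = l \qquad\qquad (k,l \in \ZZ).
\end{equation}
If neither term is $x$ or $y$, compare the head symbols and continue
with the arguments. Suppose that $u$ is $x$. If the equality holds, then
$v$ contains $x$, so $s^{i'}(x)$ is a subterm of $s^i(x)$ and
$i' \leq i$. Then $v[i',j'] = s^{i-i'}(x)[i',j']$, which gives
$v = s^{i-i'}(x)$. So the condition is $i'-i = -k$ if $v = s^k(x)$, and
it is false if $v$ is not of this form. The other cases are symmetric.

Let $h$ exceed the length of every position in an atom of $R$. Replace
$\Lambda$ by $\Lambda[h,h]$. This does not affect the existence of a
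cycle: the new grid is included in the old one and, by stability,
$[h,h]$ maps cycles of the old grid to cycles of the new one. Now $x$
and $y$ occur in $\Lambda$ only at depth at least $h$. Hence, for
$A \in \Lambda$, the atoms $A$ and $A[i,j]$ have the same positions $p$
of length less than $h$, with the same symbols, and the subterm of
$A[i,j]$ at $p$ is $(A|_p)[i,j]$.

Take $A,B \in \Lambda$ and $(A_0,B_0) \in R$. The pair
$(A[i,j],B[i',j'])$ is an instance of $(A_0,B_0)$ if and only if it has
the required symbols at the non-variable positions of $(A_0,B_0)$, and
equal subterms at any two positions that carry the same variable. The
first requirement does not depend on the indices. Neither does an
equality between two subterms of the same atom, by our first
observation. An equality between subterms of the two atoms is false or
is a conjunction of equations (\ref{shift}), by the second.

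We can thus compute a finite directed multigraph $\Gamma$ on $\Lambda$,
with edges labelled by pairs in $(\ZZ \cup \{*\})^2$, where $*$ means
that there is no constraint. It has the property that
$A[i,j] \prec_R B[i',j']$ if and only if some edge from $A$ to $B$ has a
label $(k,l)$ with $k \in \{*,i'-i\}$ and $l \in \{*,j'-j\}$.

Call a nonempty closed walk of $\Gamma$ {\em balanced} if, in each of
the two coordinates, either $*$ occurs or the labels sum to zero. Given
a cycle in the grid, write each of its atoms as $A[i,j]$, in the same
way for the first and the last. This yields a balanced walk. Conversely,
given a balanced walk, replace the symbols $*$ by integers so that both
sums vanish. Following the walk from sufficiently large indices yields a
cycle in the grid.

Finally, by Euler's theorem, a nonempty set $E$ of edges is the set of
edges of a balanced walk if and only if it is connected and there are
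positive integers $n_e$, for $e \in E$, such that
\begin{itemize}
\item at each vertex, the sum of the $n_e$ over incoming edges equals
that over outgoing edges;
\item in each coordinate in which no edge of $E$ carries $*$, the sum of
the labels weighted by the $n_e$ is zero.
\end{itemize}
These equations are linear and homogeneous, so it suffices to look for a
rational solution with all $n_e \geq 1$. This is decidable, and there
are finitely many sets $E$. \qed
\end{proof}

\subsection{Separation by a set of tiles}

A {\em set of tiles} is a nonempty finite set $\tau$ with two binary
relations $\Hor$ and $\Ver$. A {\em tiling} is a map
$w : \NN^2 \rightarrow \tau$ such that $(w(i,j),w(i+1,j)) \in \Hor$ and
$(w(i,j),w(i,j+1)) \in \Ver$ for all $i,j$. By K\"onig's lemma, a tiling
exists if and only if every finite square can be tiled, and also if and
only if $\ZZ^2$ can be tiled. Berger's theorem \cite{Berger} states that
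one can compute, from a Turing machine $M$, a set of tiles $\tau(M)$
that has a tiling if and only if $M$ does not halt on the empty input.
It is essential for us that no tile is prescribed at the origin.

Let $T_\tau$ be the set of clauses
$$\begin{array}{l@{\qquad}l}
\bigvee_{t \in \tau} P_t(x,y) &\\[1mm]
\neg P_t(x,y) \vee \neg P_{t'}(f(x),y) & \mbox{for } (t,t') \notin \Hor\\[1mm]
\neg P_t(x,y) \vee \neg P_{t'}(x,f(y)) & \mbox{for } (t,t') \notin \Ver
\end{array}$$
A tiling gives a model of $T_\tau$ on $\NN$, with $f$ the successor
function. An {\em encoding} of $\tau$ is a formula $\Phi$ obtained from
the conjunction of these clauses by replacing $f$ by a step $s$, and
each $P_t$ by a quantifier-free formula $\pi_t(x,y)$ with no variables
other than $x$ and $y$. The language of $\Phi$ is arbitrary.

\begin{definition}
A {\em certificate} for $\tau$ consists of an encoding $\Phi$ of $\tau$,
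given with $s$ and the $\pi_t$, a finite set $S$ of nonempty clauses
with selected literals, a finite set $R$ of pairs of atoms, and a finite
set $G$ of instances of clauses of $S$, such that
\begin{enumerate}
\item $S$ is saturated for $\prec_R$, in one of the two variants;
\item $G$ entails $\Phi$ propositionally;
\item $\prec_R$ has no cycle in the grid of the set of atoms of $G$ and
$\Phi$.
\end{enumerate}
\end{definition}

The first two conditions are decidable because all the data are finite,
and the third is decidable by Lemma~\ref{grid}.

\begin{lemma}\label{sound}
A set of tiles that has a certificate has a tiling.
\end{lemma}
\begin{proof}
Fix $n$, and let $X$ be the set of atoms of $G[i,j]$ and $\Phi[i,j]$ for
$i,j \leq n$. It is a finite subset of the grid. By Lemma~\ref{model},
some valuation of $X$ satisfies all these sets $G[i,j]$. Substitution
preserves propositional entailment, so this valuation satisfies the
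formulas $\Phi[i,j]$ as well. For $i,j \leq n$, we can therefore choose
a tile $w(i,j) = t$ such that $\pi_t(x,y)[i,j]$ is true. Since
$$\pi_{t'}(s(x),y)[i,j] = \pi_{t'}(x,y)[i+1,j]
\quad\mbox{and}\quad
\pi_{t'}(x,s(y))[i,j] = \pi_{t'}(x,y)[i,j+1],$$
the remaining conjuncts of $\Phi[i,j]$ show that $w$ tiles the square.
As $n$ is arbitrary, there is a tiling. \qed
\end{proof}

\begin{lemma}\label{extract}
Let $S$ be a locally finite set of nonempty clauses, saturated for some
order $\prec$ and some selection function. If $S$ entails
$\forall x \forall y~\Phi$ for an encoding $\Phi$ of $\tau$, then $\tau$
has a certificate.
\end{lemma}
\begin{proof}
By Herbrand's theorem, with variables in place of new constants, a
finite set $G$ of instances of clauses of $S$ entails $\Phi$
propositionally. Let $\Sigma$ be the finite set of symbols of $G$ and
$\Phi$. Let $S_0$ contain one representative, up to renaming, of each
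clause of $S$ written with these symbols. Then $S_0$ is finite, and $G$
consists of instances of clauses of $S_0$.

The conclusion of an inference from $S_0$ uses only symbols of $\Sigma$,
and so does any clause that subsumes it. Thus $S_0$ is saturated for
$\prec$.

Up to renaming, there are finitely many applications of the rules to
$S_0$ that satisfy all the conditions not involving $\prec$. For each of
them that is forbidden by $\prec$, put in $R$ one pair of atoms whose
comparison forbids it. Every inference from $S_0$ permitted by $\prec_R$
is then permitted by $\prec$, so $S_0$ is saturated for $\prec_R$. By
stability, $\prec_R$ is included in $\prec$, so it has no cycle. Hence
$(\Phi,S_0,R,G)$ is a certificate. \qed
\end{proof}

The order is used in this proof only to know that a certificate exists.
It is not part of the certificate, which is why nothing about it needs
to be computable or provable.

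\begin{theorem}\label{tiles}
One can compute a set of tiles $\tau_0$ with the following properties.
\begin{enumerate}
\item It has a tiling, and this is provable in second-order arithmetic.
\item No locally finite set of nonempty clauses, saturated for any order
and any selection function, entails the universal closure of an encoding
of $\tau_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Kleene's recursion theorem, we can construct a machine $M_0$ that
computes $\tau(M_0)$, searches for a certificate for it, and halts if
and only if it finds one. Let $\tau_0 = \tau(M_0)$.

If $M_0$ halted, $\tau_0$ would have a certificate, hence a tiling by
Lemma~\ref{sound}, contrary to Berger's theorem. So $M_0$ does not halt.
By Berger's theorem again, $\tau_0$ has a tiling. Moreover $\tau_0$ has
no certificate, and the second property follows from
Lemma~\ref{extract}.

The proof that $\tau_0$ has a tiling uses Lemmas~\ref{model},
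\ref{grid} and~\ref{sound}, K\"onig's lemma, the recursion theorem, and
the correctness of Berger's construction. These are elementary
combinatorial arguments about finite objects and sets of natural
numbers, and they are carried out unchanged in second-order arithmetic.
None of them mentions an order on all atoms or assumes the consistency
of a theory. \qed
\end{proof}

\begin{corollary}\label{finite}
The finite set $T_{\tau_0}$ is satisfiable. Polarized resolution modulo
$T_{\tau_0}$ is complete, with ordinary unification, and fails
immediately on $T_{\tau_0}$. Ordered resolution with selection, with
deletion of tautologies and subsumed clauses, does not fail in finite
time on any locally finite set that entails $T_{\tau_0}$, whatever the
language, the order and the selection function.
\end{corollary}
\begin{proof}
The set is satisfiable because $\tau_0$ has a tiling, and no two atoms
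of one of its clauses are unifiable. So the completeness argument of
Section~\ref{ors} applies. The last claim follows from
Theorem~\ref{tiles} and the property of runs stated in that section.
\qed
\end{proof}

\subsection{Application to Simple type theory}

We recall the presentation of \cite{clausal,polar}. The sorts are the
simple types built from $\iota$ and $o$. Terms are formed by application
from the combinators $\mathbf{K}$ and $\mathbf{S}$, the constants
$\dot\vee$, $\dot\neg$, $\dot\forall_T$, $0$, $\Succ$, $\Pred$ and
$\Null$, and Skolem symbols $H_T$. There is a predicate $\varepsilon$ on
the sort $o$. The one-way clauses, listed in \cite[Example~3]{BD}, are
the clausal forms of
$$\begin{array}{c}
\varepsilon(x \mathbin{\dot\vee} y) \Leftrightarrow
 (\varepsilon(x) \vee \varepsilon(y)) \qquad
\varepsilon(\dot\neg\, x) \Leftrightarrow \neg\varepsilon(x) \qquad
\varepsilon(\dot\forall_T\, x) \Leftrightarrow
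 \forall y~\varepsilon(x~y)\\[1mm]
\varepsilon(\Null~0) \qquad \neg\varepsilon(\Null~(\Succ~x))
\end{array}$$
The conversion equations are $\mathbf{K}~x~y = x$,
$\mathbf{S}~x~y~z = x~z~(y~z)$ and $\Pred~(\Succ~x) = x$. Polarized
resolution modulo builds them into unification, and it is then complete
for goals without Skolem symbols. For Ordered resolution they must be
supplied as clauses, together with the axioms of an equality predicate.
We write $\HH$ for the resulting set. It is locally finite, and it holds
in the full type hierarchy over $\NN$.

By a {\em theorem of Simple type theory} we mean a consequence of $\HH$
in the language of $\HH$ without the Skolem symbols and the equality
predicate. We use two standard facts about $\HH$. First, for every
formula $\psi(z_1,\dots,z_n)$ of this smaller language, combinatory
abstraction gives a closed term $c$ of the same language such that $\HH$
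proves $\varepsilon(c~z_1 \dots z_n) \Leftrightarrow \psi$. Second, with
Leibniz equality, the least set containing $0$ and closed under $\Succ$
satisfies Peano's axioms, so that $\HH$ contains second-order
arithmetic.

\begin{theorem}\label{main}
Let $S$ be a set of nonempty clauses, in any language, that entails the
theorems of Simple type theory. If $S$ is saturated for some order and
some selection function, then $S$ is not locally finite.

Consequently, for every order and every selection function, Ordered
resolution with selection, with deletion of tautologies and subsumed
clauses, loops on $\HH$. It does not fail in finite time on any locally
finite set that entails the theorems of Simple type theory.
\end{theorem}
\begin{proof}
By Theorem~\ref{tiles}, it suffices to find an encoding of $\tau_0$
whose universal closure is a theorem of Simple type theory.

By the first part of that theorem, $\HH$ proves that $\tau_0$ has a
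tiling. A particular tiling $w$ is then definable without choice:
enumerate $\NN^2$, and at each point take the first tile for which the
pattern built so far extends to a tiling.

An encoding quantifies over a whole sort, so we give a numerical value
to every object of some sort. For $x$ of sort $\iota \rightarrow o$, let
$|x|$ be the least natural number $n$ such that $\varepsilon(x~n)$, or
$0$ if there is none. This operation is definable, and $\HH$ proves that
it is total. By abstraction there are closed terms $\Next$ and $c_t$,
for $t \in \tau_0$, such that $\HH$ proves
$$\varepsilon(\Next~x~m) \Leftrightarrow m = |x|+1,
\qquad\quad
\varepsilon(c_t~x~y) \Leftrightarrow w(|x|,|y|) = t,$$
where the right-hand sides abbreviate formulas written with Leibniz
equality. In particular, $\HH$ proves $|\Next~x| = |x|+1$.

Take the step $s = (\Next~x)$ and the atomic formulas
$\pi_t(x,y) = \varepsilon(c_t~x~y)$. The resulting encoding says that
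$w$ puts a tile at $(|x|,|y|)$, and that this tile is compatible with
those at $(|x|+1,|y|)$ and $(|x|,|y|+1)$. Its universal closure is
therefore a theorem of Simple type theory. This proves the first claim.

The other claims follow from the property of runs stated in
Section~\ref{ors} and from the consistency of $\HH$. \qed
\end{proof}

Polarized resolution modulo fails immediately on Simple type theory. So
it is not an instance of Ordered resolution with selection, for any
order and any selection function. Nor does it become one after a
translation that produces a locally finite set entailing the theorems of
the theory. Since encodings allow arbitrary quantifier-free formulas,
the translation may also replace $\varepsilon$ by such a formula, as
$P$ was replaced in Example~\ref{xor}.

\section{Limits of the separation}\label{limits}

\subsection{Translations}

In \cite{BD}, a translation $\phi$ is {\em complete} if $\phi(U)$ is
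inconsistent whenever $U$ is, and this property is assumed to be
provable in $\HH$. For such translations, the hypothesis on the order
cannot be removed, even if we consider only decidable well-founded
orders.

\begin{proposition}\label{translations}
There is a computable translation $\phi$, from indices of decidable sets
of axioms to finite sets of nonempty clauses, whose completeness is
provable in arithmetic and that has the following property. For every
consistent $U$, in particular for $\HH$, the set $\phi(U)$ is saturated,
with nothing selected, for a decidable well-founded order that is total
on ground atoms.
\end{proposition}
\begin{proof}
From $U$, compute a deterministic two-counter machine \cite{Minsky}
that, started in the state $q_0$ with both counters at zero, reaches its
halting state $q_h$ if and only if $U$ is inconsistent. For each state
$q$, take a predicate $Q_q(n,t,x,y)$, whose arguments are an initial
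time allowance, the remaining time, and the two counters. An instruction
that increments the first counter gives the rule
$$Q_q(n,f(t),x,y) \lra Q_{q'}(n,t,f(x),y)$$
and an instruction that tests and decrements it gives the rules
$$Q_q(n,f(t),0,y) \lra Q_{q'}(n,t,0,y), \quad
Q_q(n,f(t),f(x),y) \lra Q_{q''}(n,t,x,y).$$
The second counter is treated in the same way. We add the {\em restart}
rule
$$Q_{q_h}(n,t,x,y) \lra Q_{q_0}(n,n,0,0).$$
Let $\phi(U)$ contain the two clauses of $A \Leftrightarrow \neg B$ for
the restart rule $A \lra B$, and the two clauses of
$A \Leftrightarrow B$ for each other rule. If the machine halts in $k$
steps, these clauses make $Q_{q_0}(f^k(0),f^k(0),0,0)$ equivalent to its
own negation. So $\phi$ is complete, and this argument, like the
correctness of the machine, is formalizable in arithmetic.

Suppose that $U$ is consistent. The left-hand sides of distinct rules do
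not unify, so rewriting is deterministic. It terminates on every atom.
Indeed, each rule other than restart shrinks the second argument. After
a restart, rewriting follows the actual computation of the machine,
which never reaches $q_h$.

Order the ground atoms lexicographically, first by the length of their
rewrite sequence and then by a numerical code. Call this well-order $<$.
Define $B \prec A$ to hold if $A \lra^+ B$, or if $A \lra^* A'$ and
$B < A'$ for ground atoms $A'$ and $B$. This relation is decidable and
stable. Below a ground atom there are only ground atoms, and on these
$\prec$ coincides with $<$. Transitivity follows. A descending sequence
either consists of rewriting steps or reaches the ground atoms, so
$\prec$ is well-founded.

No two atoms of a clause unify, and only literals coming from left-hand
sides can be resolved. The two premises of an inference thus come from
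the same rule $A \lra B$. All the variables of $B$ occur in $A$, so the
conclusion is an instance of $B \vee \neg B$. \qed
\end{proof}

Thus, with this order and deletion of tautologies, Ordered resolution
fails in finite time on $\phi(\HH)$. This does not conflict with
Theorem~\ref{main}, because $\phi(\HH)$ reflects the consistency of
$\HH$ without entailing its theorems.

\subsection{Redundancy}

The general redundancy criterion of \cite{BG} is more liberal than
deletion of tautologies and subsumed clauses. In particular, it
discards a ground inference whose conclusion follows from ground
instances of the current clauses that are smaller than the main premise
(the only premise, for factoring). With this criterion and arbitrary
orders, no theory has the property established in
Corollary~\ref{finite} and Theorem~\ref{main}. The reason is that the
order can encode a model, in the spirit of Semantic resolution
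\cite{Slagle}.

\begin{proposition}\label{redundancy}
Every satisfiable locally finite set $T$ is included in a satisfiable
locally finite set $S$, finite if $T$ is, with the following property.
For some selection function and some well-founded order that is total on
ground atoms, every inference between ground instances of clauses of $S$
is redundant in the sense above. The order need not be decidable.
\end{proposition}
\begin{proof}
Add constants, if necessary, so that each sort has a ground term. For
each predicate $P$, introduce a predicate $\bar P$, and let
$\bar{\bar P} = P$. To {\em flip} a literal is to replace $A$ by
$\neg\bar A$, or $\neg A$ by $\bar A$. Let $S$ be the least set that
contains $T$ and the clauses $P(\vec z) \vee \neg P(\vec z)$, and is
closed under flipping an occurrence of a literal. This set is locally
finite, and it is finite if $T$ and its language are.

Take a Herbrand model of $T$ and interpret $\bar P$ as the complement of
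$P$. This gives a model of $S$. Well-order the ground atoms so that the
false ones come before the true ones, and leave non-ground atoms
incomparable. Select all negative literals.

In a ground resolution inference, each side premise
$C_i \vee A_i \vee \dots \vee A_i$ is a positive clause that is true in
the model. Its greatest atom $A_i$ is therefore true, so that
$\bar A_i \prec A_i$. Flipping the resolved literals in all the premises
gives the clauses
$$C_i \vee \neg\bar A_i \vee \dots \vee \neg\bar A_i
\quad (1 \leq i \leq n), \qquad\quad
D \vee \bar A_1 \vee \dots \vee \bar A_n.$$
They are ground instances of clauses of $S$, they are smaller than the
main premise, and they entail the conclusion. In a factoring inference
from $C \vee A \vee A$, the atom $A$ is true for the same reason. The
conclusion follows from the smaller instances $C \vee A \vee \neg\bar A$
and $A \vee \bar A$. \qed
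\end{proof}

\section{Conclusion}

When the only deletions are those of tautologies and subsumed clauses,
Simple type theory separates Polarized resolution modulo from every
instance of Ordered resolution with selection. An order can carry
arbitrarily strong information, as Proposition~\ref{translations} shows.
But on a grid of atoms, the part of this information that a finite
saturated set uses can be checked by an algorithm, and this is too
little to account for all the tilings that type theory proves to exist.

We leave two questions open. The first is whether some theory separates
the two methods for every well-founded order under the general
redundancy criterion, when no translation is allowed. The second is
whether Theorem~\ref{main} has an analogue for calculi with built-in
equality, such as superposition, whose inferences create atoms outside
the grid.

\end{document}
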